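# Obstructions to Lipschitz ODEs for Diffusion Models in Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, the marginals of a diffusion model at positive noise levels are always generated by an ODE with a smooth velocity field. We show that in a Hilbert space they need not be generated by *any* locally Lipschitz field, whether or not it is built from the score. This failure occurs for every bounded, non-constant data distribution under a generic noise covariance, and for some Cameron–Martin data under every noise covariance, but never for Gaussian data. For two-point data we give an explicit criterion that is exact outside one borderline regime. We also prove that the failure occurs for the standard `Quadratic` benchmark with RBF noise.

## 1 Introduction

The probability-flow ODE (PF-ODE; Song et al., 2021) has the same marginals as the noising process of a diffusion model, and it underlies deterministic sampling. Diffusion models have since been extended to function spaces (Lim et al., 2023; Pidstrigach et al., 2024). In that setting, Na et al. (2025) showed that the marginals solve a weak continuity equation whose velocity is built from the logarithmic gradient. This velocity is defined only almost everywhere. In practice it is replaced by a neural operator, which is a locally Lipschitz map of the ambient Hilbert space. A natural strengthening of their theorem would supply an exact ODE with that regularity.

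Later works assume regularity of this kind. Zhang and Scott (2025) assume a well-posed initial value problem, and Shikhman (2026) obtains a deterministic flow by assuming that the velocity has a Lipschitz version. In the other direction, Yu et al. (2026) observe that Gaussian noise may fail to regularize the drift in a Hilbert space. Cont (2026) gives finite-dimensional examples in which the PF-ODE has no regular flow starting at time zero.

These results concern one particular velocity field, but the marginals do not determine the velocity. The freedom is substantial: we will exhibit data whose PF-ODE velocity is discontinuous everywhere, although a bounded linear field generates the same marginals. A lower bound must therefore cover all fields.

The closest such bound known to us is due to Salmona et al. (2022). They show by isoperimetry that a map from a Gaussian onto a two-component Gaussian mixture in $\mathbf R^n$ has a Lipschitz constant exponential in the squared distance between the modes, measured in units of the noise. We use their bottleneck idea in one of our proofs. In a function space that distance is often infinite, and it then does not decide whether a Lipschitz ODE exists.

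**Contributions.**

- For every bounded, non-constant data distribution, a generic noise covariance admits no locally Lipschitz ODE on any time interval. Gaussian data always admit one (Theorem 3.1).
- The usual assumption of Cameron–Martin support does not remove the obstruction, for any noise covariance (Theorem 3.2).
- For two-point data we give a criterion with matching constructions (Theorem 3.3). Smooth data and sufficiently rough data can both admit a Lipschitz ODE while data in between do not.
- The `Quadratic` example of Na et al. (2025), posed in $L^2$, admits no locally Lipschitz ODE (Corollary 4.1).

## 2 Preliminaries

### 2.1 Classical ODEs in $\mathbf R^n$

Add a Brownian motion to arbitrary data in $\mathbf R^n$. For $t>0$ the resulting density $p_t$ is smooth and positive. The field $-\frac12\nabla\log p_t$ is therefore smooth, and its flow carries $p_s$ to $p_t$ (Ambrosio et al., 2008, Proposition 8.1.8). Singularities arise only at $t=0$. We work at positive times throughout, so the obstructions below are purely infinite-dimensional.

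### 2.2 Infinite-Dimensional Setting

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space with norm $|\cdot|$. A *noise covariance* is an injective, non-negative, trace-class operator $Q$. We write $(\varphi_n)$ for its eigenbasis and $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues. Its Cameron–Martin space is $\mathcal H_Q=Q^{1/2}\mathcal H$, with norm $|h|_Q=|Q^{-1/2}h|$.

**Noising process.** Let $W$ be a $Q$-Wiener process independent of the data $X_0$, and set
$$X_t=X_0+W_t,\qquad \mu_t=\operatorname{Law}(X_t).$$
The VP, sub-VP and VE processes are obtained from $X$ by a deterministic time change and a scalar rescaling, so our existence and non-existence results transfer to them. In this normalization the PF-ODE velocity is $\frac1{2t}\mathbb E[W_t\mid X_t=x]$.

**Classical fields.** Let $J\subset(0,\infty)$ be an interval, always of positive length. A Borel field $v:J\times\mathcal H\to\mathcal H$ is *classical* if every point has a neighborhood $J'\times U$ on which
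$$|v(t,x)|\le L(t),\qquad |v(t,x)-v(t,x')|\le L(t)|x-x'|$$
for some $L\in L^1(J')$. This class contains all $C^1$ fields and all neural operators with Lipschitz activations and weights continuous in time.

**Realization.** The field $v$ *realizes* $(\mu_t)$ on $J$ if there is a process $Y$ whose paths solve $\dot Y_t=v(t,Y_t)$ on $J$ and which satisfies $Y_t\sim\mu_t$ for all $t\in J$. Solutions are not required to exist from every initial point.

## 3 Classical ODEs in Function Spaces

We study the following question.

> *If we may choose any velocity field, can the marginals of a function-space diffusion be realized by a classical ODE?*

For bounded data the answer is typically no.

**Theorem 3.1.**

1. *Suppose that $\langle u,X_0\rangle$ is bounded and not almost surely constant for some $u\in\mathcal H$. Then the cone of non-negative trace-class operators, with the trace norm, contains a dense $G_\delta$ set of noise covariances for which no classical field realizes $(\mu_t)$ on any interval.*
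2. *If $X_0$ is Gaussian, then for every noise covariance an affine field with Lipschitz constant at most $1/(2t)$ realizes $(\mu_t)$ on $(0,\infty)$.*

Part 1 covers every finite training set with at least two points. It also covers log-concave laws such as the uniform law on a segment. The proof is in Appendix B.

One might hope to avoid the problem by choosing noise rough enough that the data lie in $\mathcal H_Q$. Appendix C shows that this is insufficient.

**Theorem 3.2.** *For every noise covariance $Q$, there is a data distribution carried by a compact subset of $\mathcal H_Q$ for which no classical field realizes $(\mu_t)$ on any interval.*

We next fix both the data and the noise. Let $X_0=\pm a$ with equal probabilities, where $a=\sum_n a_n\varphi_n\ne0$. Define
$$E_n=\sum_{j\le n}\frac{a_j^2}{\lambda_j},\qquad R_n=\sum_{j>n}a_j^2,\qquad \kappa=\sup_{n\ge1}\frac{\lambda_nE_n}{R_n},\qquad \Lambda=\limsup_{n\to\infty}\frac{E_n}{\log(1/\lambda_n)},$$
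with $\kappa=\infty$ if some $R_n$ vanishes.

**Theorem 3.3.** *For these two-point data:*

1. *If $a\in\mathcal H_Q$, then $(\mu_t)$ is realized on $(0,\infty)$ by a field that is globally Lipschitz, uniformly on compact time intervals.*
2. *If $\kappa<\infty$, then $(\mu_t)$ is realized on $(0,\infty)$ by a linear field $(x-Sx)/(2t)$ with $\|S\|\le4(1+\kappa)^2$.*
3. *If $\kappa=\infty$ and $\Lambda>0$, then no classical field realizes $(\mu_t)$ on $(0,T]$, for any $T>0$. If moreover $\Lambda=\infty$, none does so on any interval.*

Thus, when $\Lambda>0$, a classical ODE on $(0,T]$ exists if and only if a linear one exists, if and only if $\kappa<\infty$. The proof is in Appendix D.

Part 2 goes beyond what the PF-ODE can do. If $a\notin\mathcal H_Q$, the two components of $\mu_t$ are mutually singular and both have full support. The PF-ODE velocity equals $(x\mp a)/(2t)$ almost everywhere under the respective components, so every version of it is discontinuous everywhere.

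## 4 Examples

### 4.1 The Quadratic dataset

**Setting.** Take $\mathcal H=L^2([-10,10])$ and $X_0(x)=\pm x^2+\varepsilon$, with a fair sign and an independent scalar $\varepsilon\sim\mathcal N(0,1)$. Let $Q$ have kernel $\mathtt{gain}\cdot e^{-|x-y|^2/\mathtt{len}^2}$, with arbitrary positive parameters. This is the function-space form of the first experiment of Na et al. (2025).

**Corollary 4.1.** *For all $0<s<t$, no classical field realizes these marginals on $[s,t]$. Moreover, no locally Lipschitz function of $X_t$ and an independent Hilbert-space-valued Gaussian seed has law $\mu_s$.*

**Discussion.** The second assertion also excludes exact distilled samplers and exact samplers that inject fresh Gaussian noise between network evaluations. Appendix E shows that approximating $x^2$ to accuracy $\delta$ costs a squared Cameron–Martin norm of order $\big(\log(1/\delta)/\log\log(1/\delta)\big)^{5/2}$. This grows fast enough to create a bottleneck between the two modes, but too slowly for a Lipschitz change of scale to offset a change of noise level.

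### 4.2 Polynomial spectra

**Setting.** Let $\lambda_n\asymp n^{-2p}$ with $p>\frac12$, as for a trace-class Bessel covariance on a torus. Let $X_0=\pm a$ with $|a_n|\asymp n^{-q}$ and $q>\frac12$. Theorem 3.3 decides every case.

| Data | $E_n$ | $\kappa$ | Classical ODE on $(0,T]$ |
|---|---|---|---|
| $q>p+\frac12$ | bounded | $\infty$ | exists |
| $q=p+\frac12$ | $\asymp\log n$ | $\infty$ | does not exist |
| $q<p+\frac12$ | $\asymp n^{2p-2q+1}$ | finite | exists and can be linear |

**Discussion.** Existence is not monotone in the smoothness of the data. Every noise covariance also has bad two-point data. Put $a_n=\lambda_n^{1/4}$ along a sufficiently sparse subsequence and $a_n=0$ elsewhere; then $\kappa=\Lambda=\infty$.

## 5 Conclusion and Future Work

The weak formulation of Na et al. (2025) cannot in general be upgraded to a locally Lipschitz ODE. This remains true after changing the velocity field, stopping early, or assuming Cameron–Martin support.

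Our results concern exact marginals. They leave room for accurate approximate samplers and for flows of discontinuous fields. Theorem 3.3 gives no necessary condition when $E_n$ is unbounded but $o(\log(1/\lambda_n))$. We also do not know whether Gaussian laws are the only ones that admit a classical ODE for every noise covariance.

# Appendix

## A Mathematical Preliminaries

We write $B(x,r)$ for an open ball and $B_r=B(0,r)$. Constants $C$ may change from line to line.

**Gaussian measures.** We use the following standard facts (Bogachev, 1998), in which $\Sigma$ is injective.

- $\mathcal N(m,\Sigma)$ has full support.
- $\mathcal H_\Sigma$ is dense in $\mathcal H$, and its closed balls are compact in $\mathcal H$.
- If $\Sigma=TT^*$, then $|k|_\Sigma=\min\{|y|:Ty=k\}$.
- $\mathcal N(m+k,\Sigma)$ and $\mathcal N(m,\Sigma)$ are equivalent if $k\in\mathcal H_\Sigma$, and mutually singular otherwise.

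The Cameron–Martin formula and Hölder's inequality give, for $q>1$,
$$\mathcal N(m+k,\Sigma)(G)\le\mathcal N(m,\Sigma)(G)^{1/q}\,e^{|k|_\Sigma^2/(2(q-1))}.$$
Taking $q=b/(b-|k|_\Sigma)$ when $b>|k|_\Sigma>0$, we obtain
$$\mathcal N(m,\Sigma)(G)\le e^{-b^2/2}\quad\Longrightarrow\quad\mathcal N(m+k,\Sigma)(G)\le e^{-(b-|k|_\Sigma)_+^2/2}.\tag{1}$$

**Flows.** Let $v$ be classical and let $s<t$ lie in $J$. By the Picard–Lindelöf theorem in Carathéodory form, the points at time $t$ whose solution extends back to time $s$ form an open set $D$. The solution map $\Phi:D\to\mathcal H$ is a locally Lipschitz homeomorphism onto an open set. If $v$ realizes the marginals, then $\mu_t(D)=1$ and $\Phi_\#\mu_t=\mu_s$.

**Two classical results.** Kirszbraun's theorem extends a Lipschitz map from a subset of a Hilbert space into a Hilbert space to the whole space, with the same constant. Hardy's inequality implies that the kernel $1/\max(x,y)$ defines an operator of norm at most $4$ on $L^2(0,\infty)$.

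## B Proof of Theorem 3.1

### B.1 Bounded data

We perturb the noise so that two coordinates of very different, tiny amplitudes record it. The support becomes a thin slab whose two faces must slide in opposite directions. Widely separated scales force a transport map to be nearly triangular, as in Carlier et al. (2010).

Call a coupling $\pi$ of two measures on a Hilbert space *$r$-tame* if all pairs $(z_i,z_i')\in\operatorname{supp}\pi$ with $z_i\in B_r$ or $z_i'\in B_r$ satisfy
$$|z_1'-z_1|\le r/10,\qquad |(z_1'-z_1)-(z_2'-z_2)|\le\tfrac12|z_1-z_2|.$$
The existence of an $r$-tame coupling passes to weak limits of the two marginals. Indeed, the couplings are tight, every support point of a limit is a limit of support points, and $B_r$ is open.

**Step 1: reduction to closed sets.** Let $F(r,s,t)$ be the set of non-negative trace-class $Q$ for which $\mu_t$ and $\mu_s$ have an $r$-tame coupling. Trace-norm convergence implies weak convergence of the Gaussian measures, so this set is closed.

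Suppose a classical field realizes the marginals on some interval. Choose rational $r$ and $s<t$ so that its bounds hold on $[s,t]\times B_{2r}$ and $\int_s^tL\le\min(r/10,\log\frac32)$. A path that lies in $B_r$ at time $s$ or $t$ then stays in $B_{2r}$ on $[s,t]$. By Grönwall's inequality, the law of $(Y_t,Y_s)$ is $r$-tame.

Injective operators form a dense $G_\delta$ in the cone. Density is clear. For a fixed orthonormal basis $(e_j)$, the complement is the union over $j,k$ of the sets
$$\{Q: Qx=0\text{ for some }|x|\le1\text{ with }\langle x,e_j\rangle\ge1/k\},$$
which are closed by weak compactness.

By Baire's theorem, it suffices to prove that each $F(r,s,t)$ has empty interior. Suppose instead that it contains the ball of radius $\rho_0$ around an injective $Q_0$.

**Step 2: two extra coordinates.** Let $\tilde{\mathcal H}=\mathcal H\oplus\mathbf R^2$, with data $(X_0,0,0)$.

**Claim.** *If a centered Gaussian $\tilde\xi$ has covariance $\tilde Q$ with $\|\tilde Q-Q_0\oplus0\|_1<\rho_0$, then the corresponding marginals $\tilde\mu_t$ and $\tilde\mu_s$ have an $r$-tame coupling.*

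Use the eigenbasis of $Q_0$. Let $U_n:\mathcal H\to\tilde{\mathcal H}$ be the isometry that sends $\varphi_n,\varphi_{n+1}$ to the two new unit vectors and fixes the other basis vectors. Then
$$\|U_n^*\tilde QU_n-Q_0\|_1\le\|\tilde Q-Q_0\oplus0\|_1+\lambda_n+\lambda_{n+1},$$
so $U_n^*\tilde QU_n\in F(r,s,t)$ for large $n$. Push its tame coupling forward by $U_n$. The marginal at time $t$ is the law of $U_nX_0+\sqrt t\,U_nU_n^*\tilde\xi$, which converges almost surely to $(X_0,0,0)+\sqrt t\,\tilde\xi$. The same holds at time $s$, and the claim follows.

**Step 3: the perturbation.** Scale $u$ so that the support of the law of $\langle u,X_0\rangle$ has minimum $m-1$ and maximum $m+1$. For independent $\xi\sim\mathcal N(0,Q_0)$ and $g\sim\mathcal N(0,1)$, set
$$\tilde\xi=\big(\xi,\ \epsilon_1(\langle u,\xi\rangle-\eta g),\ \epsilon_2\langle u,\xi\rangle\big),\qquad0<\eta\le1.$$
On points $(x,y_1,y_2)$ define the affine functions
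$$w=\langle u,x\rangle-y_1/\epsilon_1-m,\qquad\theta=\langle u,x\rangle-y_2/\epsilon_2-m.$$
Then $(x,\theta,w-\theta)$ is a coordinate system on $\tilde{\mathcal H}$. Under $\tilde\mu_t$ it equals
$$\big(X_0+\sqrt t\,\xi,\ \ \langle u,X_0\rangle-m,\ \ \sqrt t\,\eta g\big).\tag{2}$$
Hence $\tilde\mu_t$ and $\tilde\mu_s$ have the same support $Z$. It lies in the slab $|\theta|\le1$ and contains both hyperplanes $\theta=\pm1$.

Let $z_\pm$ be the points with $x=0$, $w=0$ and $\theta=\pm1$, so that $|z_+-z_-|=2\epsilon_2$. Fix $\rho\in(\sqrt{s/t},1)$. Choose $\epsilon_1$ and then $\epsilon_2$ so small that the claim applies for every $\eta\in(0,1]$, and
$$z_\pm\in B_{r/10},\qquad\epsilon_2|u|\le1,\qquad3\epsilon_2(|u|+1/\epsilon_1)\le1-\rho.\tag{3}$$

**Step 4: the contradiction.** On the pairs constrained by tameness, $z'-z$ is a $\frac12$-Lipschitz function of $z$. Extend it by Kirszbraun's theorem and project its values onto $\overline{B_{r/10}}$. Call the result $\psi$. Then $\Psi=\mathrm{id}+\psi$ is a $\frac32$-Lipschitz homeomorphism of $\tilde{\mathcal H}$. Under the coupling, $z'=\Psi(z)$ whenever either point lies in $B_r$. Therefore
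$$\tilde\mu_t(A)=\tilde\mu_s(\Psi A)\qquad\text{for Borel }A\subset B_{9r/10}.\tag{4}$$
In particular, $\Psi$ maps $B_{9r/10}\setminus Z$ outside $Z$.

Let $e=(0,0,1)$. The segment $z_+-\tau e$, $0<\tau\le r/2$, lies outside $Z$, so its image avoids the hyperplane $\theta=1$. The image of its far endpoint satisfies
$$\theta\ge1+\frac r{2\epsilon_2}-\Big(|u|+\frac1{\epsilon_2}\Big)\frac r{10}>1.$$
By continuity, $\theta(\Psi z_+)\ge1$. Symmetrically, $\theta(\Psi z_-)\le-1$.

By (3), $|w(\Psi z_+)-w(\Psi z_-)|\le1-\rho$. Thus $|w-\theta|\ge(1+\rho)/2$ at $\Psi z$ for at least one $z\in\{z_+,z_-\}$. There is then a radius $r'\in(0,r/2)$, independent of $\eta$, such that $|w-\theta|\ge\rho$ on $\Psi B(z,r')$. By (2) and (4),
$$\tilde\mu_t(B(z,r'))\le e^{-\rho^2/(2s\eta^2)}.$$

On the other hand, $B(z,r')$ contains a product neighborhood of $z$ in the coordinates (2) that does not depend on $\eta$. The law of $(x,\theta)$ does not depend on $\eta$ and has $(0,\pm1)$ in its support. The third coordinate is independent of $(x,\theta)$ and has absolute value $1$ at $z$. Consequently
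$$\tilde\mu_t(B(z,r'))\ge c\,e^{-1/(2t\eta^2)}$$
with $c>0$ independent of $\eta$. Since $\rho^2/s>1/t$, the two bounds are incompatible as $\eta\to0$. ∎

### B.2 Gaussian data

We use the Wasserstein tangent field of a Gaussian path (cf. Takatsu, 2011). Let $\mu_t=\mathcal N(m,\Sigma_t)$, so that $\dot\Sigma_t=Q\le\Sigma_t/t$. Define the weakly convergent integral
$$A_t=\int_0^\infty e^{-r\Sigma_t}Qe^{-r\Sigma_t}\,dr,\qquad 0\le A_t\le\frac1t\int_0^\infty\Sigma_te^{-2r\Sigma_t}\,dr=\frac I{2t}.$$
Differentiating the integrand in $r$ gives $A_t\Sigma_t+\Sigma_tA_t=Q$.

The solution of $\dot Y_t=A_t(Y_t-m)$ with $Y_1\sim\mu_1$ is Gaussian with mean $m$. Its covariance solves $\dot\Gamma=A_t\Gamma+\Gamma A_t$, as does $\Sigma_t$. They agree by Grönwall's inequality. ∎

## C Proof of Theorem 3.2

**The data.** Let $\sigma(\ell)=e^\ell/(1+e^\ell)$ and $b_k=2^{-k}$. The functions $1$, $y$ and $\sigma(b_ky/t)$ are linearly independent on $[-1,1]$. By compactness, there is $C_k\ge1$ such that, for all real $\alpha,\beta,\gamma$ and all $t\in[1/k,k]$,
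$$|\alpha|+|\beta|+|\gamma|\le C_k\max_{|y|\le1}\big|\alpha+\beta y+\gamma\,\sigma(b_ky/t)\big|.\tag{5}$$
Set $h_k=kC_k$. Choose indices $i_1<j_1<i_2<j_2<\cdots$ with
$$\sqrt{\lambda_{i_k}}\,h_k/b_k\le1/k,\qquad\sqrt{\lambda_{j_k}/\lambda_{i_k}}\;h_k/b_k\le1.\tag{6}$$
Let $\zeta_k\in\{0,1\}$ be independent, with $\mathbb P(\zeta_k=1)/\mathbb P(\zeta_k=0)=e^{-h_k}$. The data
$$X_0=\sum_k\zeta_kb_k\big(\sqrt{\lambda_{i_k}}\,\varphi_{i_k}+\sqrt{\lambda_{j_k}}\,\varphi_{j_k}\big)$$
lie in a compact subset of $\mathcal H_Q$.

**Averaging.** Suppose a classical $v$ realizes the marginals, with bound $L(t)\ge1$ on $J'\times B_{2r}$ for a compact interval $J'$. Fix $k$, drop it from the indices, and write
$$x=x'+\sqrt{\lambda_i}\,y_1\varphi_i+\sqrt{\lambda_j}\,y_2\varphi_j,\qquad x'\perp\varphi_i,\varphi_j.$$
Under $\mu_t$, the components $x'$ and $y$ are independent. The density of $y$ is
$$p_t(y)=\text{const}\cdot t^{-1}e^{-|y|^2/(2t)}(1+e^\ell),\qquad\ell=\frac{b(y_1+y_2)-b^2}t-h.$$

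Let $\chi$ be a fixed smooth radial cutoff with values in $[0,1]$, equal to $1$ on $B_{r/2}$ and to $0$ outside $B_r$. Put $m(t)=\int\chi(x')\,d\mu_t$. On $J'$ we have $m(t)\ge\mu_t(B_{r/2})\ge c>0$, by full support and lower semicontinuity. Itô's formula gives $|\dot m|\le C$. Both constants are independent of $k$.

On $\Omega=\{\lambda_iy_1^2+\lambda_jy_2^2<r^2\}$, define the following averages over $x'$:
$$\bar v_1=\frac{\mathbb E[\chi\langle v,\varphi_i\rangle]}{m\sqrt{\lambda_i}},\qquad\bar v_2=\frac{\mathbb E[\chi\langle v,\varphi_j\rangle]}{m\sqrt{\lambda_j}},\qquad f=\mathbb E\langle\nabla\chi(x'),v\rangle.$$
The field $\bar v$ is Lipschitz in $y$, and
$$|\partial_1\bar v_1|,\ |\partial_2\bar v_2|\le L,\qquad|\partial_2\bar v_1|\le L\sqrt{\lambda_j/\lambda_i},\qquad|f|\le CL.$$

For smooth $\phi$ compactly supported in the interior of $J'\times\Omega$, differentiate $\chi(x')\phi(t,y)$ along $Y$ and take expectations. This gives $\partial_t(mp)+m\operatorname{div}(p\bar v)=fp$ in distributions, and hence almost everywhere. For almost every $t$, continuity in $y$ now yields
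$$|\partial_t\log p+\bar v\cdot\nabla\log p|\le CL(t)\qquad\text{on all of }\Omega.\tag{7}$$

**The contradiction.** Fix a time with $L(t)<\infty$ at which (7) holds for every $k$. Constants may now depend on $t$, but not on $k$. We have
$$\partial_t\log p=-\frac1t+\frac{|y|^2}{2t^2}-\frac{\ell+h}t\,\sigma(\ell),\qquad\nabla\log p=\frac{b\,\sigma(\ell)\,(1,1)-y}t.$$
Consider the segment $y_1=(ht+b^2)/b$, $|y_2|\le1$, on which $\ell=by_2/t$. By (6), it lies in $\Omega$ for large $k$. Also by (6), replacing $\bar v$ on this segment by the constant $V=\bar v(t,y_1,0)$ changes the left side of (7) by at most $C$. Dropping bounded terms gives
$$\Big|y_1\Big(\frac{y_1}{2t}-V_1\Big)-V_2y_2+\big(b(V_1+V_2)-h\big)\sigma(by_2/t)\Big|\le C\qquad(|y_2|\le1).$$
By (5), all three coefficients are $O(C_k)$. The first two give $b(V_1+V_2)=h/2+O(C_k)$. The third then gives $h=O(C_k)$, contradicting $h_k=kC_k$. ∎

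## D Proof of Theorem 3.3

### D.1 Cameron–Martin data

We keep all conditional quantiles fixed, as in the rearrangement of Rosenblatt (1952).

Put $\tau=-\frac12\log t$. It suffices to realize the laws of $X_t/\sqrt t$ in the time $\tau$. In the coordinates $z_n=\langle x,\varphi_n\rangle/\sqrt{\lambda_n}$, these are equal mixtures of standard Gaussians with means $\pm(c_n)$, where $c_n=e^\tau a_n/\sqrt{\lambda_n}$. Thus $\dot c_n=c_n$ and $\sum c_n^2<\infty$.

Let $\ell_n=\sum_{j\le n}c_jz_j$, and let $\mathsf N$ be the standard normal distribution function. The conditional distribution function of $z_n$ given $z_1,\dots,z_{n-1}$ is $F(z_n,c_n,\ell_{n-1})$, where
$$F(z,c,\ell)=\frac{e^\ell\,\mathsf N(z-c)+e^{-\ell}\,\mathsf N(z+c)}{2\cosh\ell}.$$
Differentiation gives $\partial_zF=\mathsf N'(z)e^{-c^2/2}\cosh(\ell+cz)/\cosh\ell$ and
$$\frac{\partial_cF}{\partial_zF}=-\tanh(\ell+cz),\qquad\frac{\partial_\ell F}{\partial_zF}=-c\,G_c(\ell,\ell+cz),$$
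where
$$G_c(p,q)=\frac{\int_0^1\cosh(r(q-p))\,e^{c^2(1-r^2)/2}\,dr}{\cosh p\,\cosh q}.$$
Starting from $P_0=0$, define recursively
$$u_n=c_n\big[\tanh\ell_n+(\ell_{n-1}+P_{n-1})\,G_{c_n}(\ell_{n-1},\ell_n)\big],\qquad P_n=\sum_{j\le n}c_ju_j.$$
Along $\dot z_n=u_n$ we have $\dot\ell_n=\ell_n+P_n$, so every $F(z_n,c_n,\ell_{n-1})$ is constant. The first $n$ of these functions form a bijection that carries the prescribed law to the uniform law on $(0,1)^n$. The system therefore has the required marginals.

It remains to bound the field. Constants below are uniform on compact $\tau$-intervals. We have
$$0<G_c\le e^{c^2/2}\,\frac{\tanh q-\tanh p}{q-p},\qquad|\partial_pG_c|,\ |\partial_qG_c|\le2G_c.$$
The difference quotient is at most $1$. It is also at most $4/|p|$ if $|q-p|\ge|p|/2$, and at most $\cosh^{-2}(p/2)$ otherwise. Hence $G_c$, $pG_c$ and their first derivatives in $p,q$ are bounded.

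It follows that $1+|P_n|\le(1+Cc_n^2)(1+|P_{n-1}|)$. Thus $|P_n|\le C$ and $|u_n|\le C|c_n|$. Next,
$$|\partial_ju_n|\le C|c_n|\big(|c_j|+|\partial_jP_{n-1}|\big).$$
The same product bound, applied to $|c_j|+|\partial_jP_n|$, gives $|\partial_jP_n|\le C|c_j|$. Hence $|\partial_ju_n|\le C|c_nc_j|$.

On $\mathcal H$, the field is $\sum_n\sqrt{\lambda_n}\,u_n\varphi_n$. Its Jacobian entries $\sqrt{\lambda_n/\lambda_j}\,\partial_ju_n$ vanish for $j>n$. For $j\le n$ they are at most $C|c_nc_j|$ in absolute value, because $\lambda_n\le\lambda_j$. The Lipschitz constant is therefore at most $C\sum c_n^2$. ∎

### D.2 The linear field

We construct a bounded operator $S$ with $Sa=a$ and $SQ+QS^*=0$.

Put $T_n=E_n/R_n$, so that $T_0=0$, and put $\omega_n=(\lambda_n^{-1}+T_{n-1})/R_n$. Since $R_{n-1}=R_n+a_n^2$, we have $\omega_na_n^2=T_n-T_{n-1}$. Define
$$S_{jk}=\lambda_j\operatorname{sgn}(k-j)\,\omega_{\min(j,k)}\,a_ja_k.$$
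The matrix $S_{jk}\lambda_k$ is antisymmetric, and
$$\sum_kS_{jk}a_k=\lambda_ja_j\,(\omega_jR_j-T_{j-1})=a_j.$$

For boundedness, note that $\lambda_nT_{n-1}\le\kappa$ and $a_n^2\le\lambda_nE_n\le\kappa R_n$. These give $\lambda_n\omega_n\le(1+\kappa)^2/R_{n-1}$, and therefore
$$|S_{jk}|\le(1+\kappa)^2\,\frac{|a_ja_k|}{\max(R_{j-1},R_{k-1})}.$$
Represent a sequence $x$ by the function equal to $|x_j/a_j|$ on $(R_j,R_{j-1})$, omitting indices with $a_j=0$. This function has $L^2$ norm at most $|x|$. The Hardy bound of Appendix A now gives $\|S\|\le4(1+\kappa)^2$.

The flow of $(x-Sx)/(2t)$ from time $s$ to time $t$ is $U=e^{\tau(I-S)}$, where $\tau=\frac12\log(t/s)$. It satisfies $Ua=a$ and $UQU^*=(t/s)Q$. Hence it maps $\mathcal N(\pm a,sQ)$ to $\mathcal N(\pm a,tQ)$. ∎

### D.3 The lower bound

Define
$$K_{a,\Sigma}(\delta)=\inf\{|h|_\Sigma:|a-h|\le\delta\},\qquad\nu_{a,\Sigma}=\tfrac12\mathcal N(a,\Sigma)+\tfrac12\mathcal N(-a,\Sigma).$$
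The following lemma is proved at the end of this section.

**Lemma D.1.** *Let $\nu=\nu_{a,\Sigma}$ and $\nu'=\nu_{a',\Sigma'}$ be measures on separable Hilbert spaces, with $\Sigma,\Sigma'$ injective and $a'\notin\mathcal H_{\Sigma'}$. Let $\Phi$ be locally Lipschitz on an open set $D$, with $\nu(D)=1$ and $\Phi_\#\nu=\nu'$. Suppose that $D$ is the whole space or that $\Phi$ is a homeomorphism onto an open set. Then there is $M>1$ such that, for all small $\delta$,*
$$K_{a',\Sigma'}(\delta)\le K_{a,\Sigma}(\delta/M)+2\sqrt{\log(1/\delta)}.$$

*Proof of Theorem 3.3, part 3.* We assume that a classical realization exists and prove $\kappa<\infty$. Write $K=K_{a,Q}$. Since $\Lambda>0$, we have $a\notin\mathcal H_Q$. Projection onto the first $n$ coordinates gives
$$K(\delta)\ge\sqrt{E_n}-\delta/\sqrt{\lambda_n},\qquad K(\sqrt{R_n})\le\sqrt{E_n}.\tag{8}$$
Taking $\delta=\sqrt{\lambda_n}$ shows that $\limsup_{\delta\to0}K(\delta)^2/\log(1/\delta)\ge2\Lambda$.

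Choose $c>0$ with $c^2<2\Lambda$, and times $s<t$ in the interval, so that
$$\rho:=\sqrt{t/s}-2\sqrt t/c>1.$$
On $(0,T]$ this is achieved by taking $s$ small. If $\Lambda=\infty$, it is achieved for any $s<t$ by taking $c$ large. Since $K_{a,tQ}=K/\sqrt t$, Lemma D.1 gives
$$K(\delta/M)\ge\sqrt{t/s}\,K(\delta)-2\sqrt{t\log(1/\delta)}.$$

Call $\delta$ *good* if $K(\delta)\ge c\sqrt{\log(1/\delta)}$. Arbitrarily small good values exist. For a sufficiently small good $\delta$, we have $K(\delta/M)\ge\rho K(\delta)$, and so $\delta/M$ is good again. By iteration and monotonicity, $K$ grows at least like a positive power of $1/\delta$. Thus every small $\delta$ is good. Iterating a fixed number of times gives $M'$ with $K(\delta/M')\ge2K(\delta)$ for all small $\delta$.

Apply this to $\delta_n=\frac13\sqrt{\lambda_nE_n}$, which tends to zero by dominated convergence. By (8),
$$K(\delta_n/M')\ge\tfrac43\sqrt{E_n}>K(\sqrt{R_n}).$$
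Hence $\lambda_nE_n\le9M'^2R_n$ for large $n$. All $R_n$ are positive, so $\kappa<\infty$. ∎

*Proof of Lemma D.1.* Write $\gamma_\pm$ and $\gamma'_\pm$ for the Gaussian components of $\nu$ and $\nu'$. Choose disjoint Borel sets $Z_\pm$ with $\gamma'_\pm(Z_\pm)=1$.

**Step 1: localization.** There is a point $x_0\in D$ such that every neighborhood of $x_0$ meets both $\Phi^{-1}Z_+$ and $\Phi^{-1}Z_-$ in positive $\nu$-measure. If $\Phi$ is a homeomorphism onto an open set, every point works, since $\gamma'_\pm$ have full support. If $D$ is the whole space, the supports of the restrictions of $\nu$ to $\Phi^{-1}Z_\pm$ are nonempty closed sets covering it. They intersect by connectedness.

Choose $r>0$ and $L\ge1$ so that $\Phi$ is $L$-Lipschitz on $B(x_0,8r)\subset D$. Choose $k_0,h_0\in\mathcal H_\Sigma$ with $|k_0-x_0|\le r$ and $|a-h_0|\le r$. Put $m_\pm=k_0\pm(a-h_0)$. Then $\mathcal N(m_\pm,\Sigma)$ is equivalent to $\gamma_\pm$.

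**Step 2: a layer of small mass.** Let $b=K_{a',\Sigma'}(\delta)-1$. It tends to infinity as $\delta\to0$, because $a'\notin\mathcal H_{\Sigma'}$. Separate the closed $\delta$-ball around $a'$ from the compact convex set $\{|h|_{\Sigma'}\le b\}$. This gives a unit vector $u$ with
$$\langle u,a'\rangle-\delta\ge b\,|\Sigma'^{1/2}u|,\qquad\text{hence}\qquad\gamma'_\pm\big(\pm\langle u,\cdot\rangle\le\delta\big)\le\tfrac12e^{-b^2/2}.\tag{9}$$
Put $f=\langle u,\Phi\rangle$ and $G=\{x\in D:|f(x)|\le\delta\}$. Then
$$\gamma_\pm(G)\le2\nu(G)\le e^{-b^2/2}.\tag{10}$$

By Step 1 and (9), the sets $A_\pm=B(x_0,r)\cap\{\pm f>\delta\}$ have $\nu$-measure bounded below as $\delta\to0$. Let $\xi,\xi'$ be independent with law $\mathcal N(0,\Sigma)$. By equivalence of measures, there are signs $\sigma,\sigma'$ such that the event
$$\mathcal E=\{m_\sigma+\xi\in A_+,\ \ m_{\sigma'}+\xi'\in A_-\}$$
has probability at least some $p>0$ independent of $\delta$. On $\mathcal E$ we have $|\xi|,|\xi'|\le3r$.

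**Step 3: a random path across the layer.** Choose $h$ with $|a-h|\le\delta/(2L)\le r$ and $|h|_\Sigma\le K_{a,\Sigma}(\delta/(2L))+1$. Put $h_\tau=(1-\tau)h_0+\tau h$. For $\tau\in[0,1]$ define three arcs:
$$\begin{aligned}
\Gamma_1(\tau)&=m_\sigma+\cos(\pi\tau/2)\,\xi+\sin(\pi\tau/2)\,\xi',\\
\Gamma_2(\tau)&=k_0+\sigma(a-h_\tau)+\xi',\\
\Gamma_3(\tau)&=k_0+\sigma'(a-h_{1-\tau})+\xi'.
\end{aligned}$$
The first is the Maurey–Pisier rotation (Pisier, 1986). Every $\Gamma_i(\tau)$ has law $\mathcal N(\pm a+k,\Sigma)$ for some sign and some $k$ with
$$|k|_\Sigma\le K_{a,\Sigma}(\delta/(2L))+C.\tag{11}$$

On $\mathcal E$, the concatenated path runs from $A_+$ to $A_-$ inside $B(x_0,8r)$ with speed at most $7r$. Its only jump is from $\Gamma_2(1)$ to $\Gamma_3(0)$, and that jump changes $f$ by at most $\delta$. The values of $f$ along the path therefore cover a subset of $[-\delta,\delta]$ of length at least $\delta$. So the path spends time at least $\delta/(7rL)$ in $G$.

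Taking expectations, we find $i$ and $\tau$ with $\mathbb P(\Gamma_i(\tau)\in G)\ge p\delta/(21rL)$. By (1) and (10),
$$b\le|k|_\Sigma+\sqrt{2\log\big(21rL/(p\delta)\big)}.$$
Together with (11), this proves the lemma with $M=2L$ for all small $\delta$. ∎

## E Proof of Corollary 4.1

Let $a(x)=x^2$ and $\Sigma_t=\mathbf 1\otimes\mathbf 1+tQ$. Then $\mu_t=\nu_{a,\Sigma_t}$, and $K_t:=K_{a,\Sigma_t}$ satisfies
$$K_t(\delta)^2=\inf\big\{c^2+|h|_Q^2/t:\ c\in\mathbf R,\ |a-c-h|\le\delta\big\}.\tag{12}$$
Put $n=\lfloor\log(1/\delta)/\log\log(1/\delta)\rfloor$, so that $\delta=n^{-(1+o(1))n}$.

**Claim.** *For small $\delta$, some $h$ satisfies $|a-h|\le\delta$ and $|h|_Q^2\le Cn^{5/2}$. Every pair $(c,h)$ admissible in (12) satisfies $|h|_Q^2\ge n^{5/2}/C$.*

Assume the claim. Then $K_t^2\asymp n^{5/2}$ for each $t>0$, so $a\notin\mathcal H_{\Sigma_s}$. By (12),
$$K_s^2\ge K_t^2+(1/s-1/t)\,n^{5/2}/C.$$
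Thus $K_s\ge\rho K_t$ for some $\rho>1$ and all small $\delta$.

Either object excluded by the corollary would give a map covered by Lemma D.1. For the second, center the seed and restrict it to its support. Adjoining it as an orthogonal summand leaves $K_t$ unchanged.

Since $\log(1/\delta)=o(n^{5/2})$, the lemma gives $K_t(\delta/M)\ge\rho'K_t(\delta)$ for some $\rho'>1$ and all small $\delta$. This forces $K_t$ to grow at least like a positive power of $1/\delta$, contradicting $K_t^2\asymp n^{5/2}$.

*Proof of the claim.* Constant rescalings do not affect the assertion, so take the kernel $e^{-(x-y)^2/2}$ on $[-b,b]$. It equals $\sum_ke_k(x)e_k(y)$, where $e_k=x^ke^{-x^2/2}/\sqrt{k!}$. Hence $|\sum h_ke_k|_Q^2=\sum h_k^2$ (Steinwart et al., 2006).

Expanding $e^{x^2/2}$ gives
$$x^2-c=\sum_{j\ge0}(2j-c)\,d_j\,e_{2j},\qquad d_j^2=\binom{2j}j4^{-j}\asymp(1+j)^{-1/2},\quad d_j>0.$$
Since $\sup|e_k|\le b^k/\sqrt{k!}$, a series whose coefficients are bounded by $k+Cn^2$ has a tail over $k>3n$ of norm at most $n^{-(3/2+o(1))n}\le\delta$. Truncating the expansion with $c=0$ at $k=3n$ proves the upper bound.

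For the lower bound, we may assume $|h|_Q\le n^2$, and then $|c|\le Cn^2$. Write $x^2-c-h=\sum f_ke_k$. The tail estimate applies, so the polynomial $\sum_{k\le3n}f_kx^k/\sqrt{k!}$ has $L^2$ norm at most $C\delta$.

The coefficients of a polynomial of degree at most $N$ are bounded by $C^{N+1}$ times its $L^2([-b,b])$ norm, as its Legendre expansion shows. For $k\le n$ we therefore have
$$|f_k|\le C^n\sqrt{n!}\,\delta=n^{-(1/2+o(1))n}\le1/n.$$
Since $h_{2j}=(2j-c)d_j-f_{2j}$,
$$|h|_Q\ge\Big(\sum_{2j\le n}(2j-c)^2d_j^2\Big)^{1/2}-1\ge n^{5/4}/C.$$
The last step uses $d_j^2\ge n^{-1/2}/C$ and $\sum_{2j\le n}(2j-c)^2\ge n^3/C$, uniformly in $c$. ∎
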